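# The Exact Value of Meta-Learning in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that faces many bandit instances from one unknown prior can learn that prior. We determine how much this is worth over long horizons. In $K$-armed Gaussian and Bernoulli bandits, the optimal regret over $m$ tasks exceeds that of an oracle with the true prior by an amount that converges as the horizon $n$ grows. We find the limit for every $m$. In each task, it is the Lai–Robbins bound with $\log n$ replaced by the KL divergence between two meta-posteriors. The result holds for a nonparametric class of priors, which may correlate the arms. It rests on an exact formula for the cost of planning with a wrong prior. We also show that Thompson sampling eventually loses more than the prior is worth.

## 1. Introduction

In a *stochastic bandit* (Lai & Robbins, 1985; Lattimore & Szepesvári, 2020), an agent chooses one of $K$ arms in each of $n$ rounds and collects a noisy reward with an unknown mean. A prior over the means tells the agent which arms deserve exploration. If the prior is unknown but many instances are drawn from it, the agent can learn it. Kveton et al. (2021) formalized this with a *meta-prior* $Q$, from which the instance prior $P_*$ is drawn. Their algorithm, MetaTS, runs Thompson sampling (TS) in each task with a prior sampled from the current meta-posterior.

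Two numbers describe what meta-learning can achieve. Its *benefit* is the regret saved relative to the best agent that treats the tasks separately. Its *price* is the regret lost relative to the best agent that knows $P_*$. Existing analyses give upper bounds relative to TS, and argue for a benefit by comparing one upper bound with another. They determine neither number.

The obstacle is precision. The optimal Bayes regret in one task is of order $\log^2 n$, and a policy that ignores the prior attains its leading term (Lai, 1987). The benefit and the price are differences between such regrets, and both turn out to be of constant order. To find them, we must compare Bayes-optimal policies up to an error that vanishes.

The answer is simple to state. Let $\kappa_i(\theta)$ be the Lai–Robbins constant of arm $i$ in instance $\theta$, and let $\theta^{\uparrow i}$ be the instance in which arm $i$ is raised to tie with the best arm. As $n\to\infty$, the value of knowing the prior in one task tends to
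$$
\mathbb E\Big[\sum_{i=1}^K \kappa_i(\theta)\,\mathrm{KL}\big(Q(\cdot\mid\theta)\,\big\|\,Q(\cdot\mid\theta^{\uparrow i})\big)\Big],
$$
where $Q(\cdot\mid\theta)$ is the law of $P_*$ given the instance.

This paper has four results. The first gives the limiting price and benefit of optimal meta-learning for every number of tasks. The second gives the limiting cost of a wrong prior, as an explicit divergence between priors. The third is a policy that is optimal up to an arbitrarily small additive error and reads only $K-1$ numbers from the prior. The fourth shows that MetaTS, and even TS with the true prior, lose by an unbounded margin to a policy that learns nothing across tasks. The results cover both the Gaussian and the Bernoulli models of Kveton et al. (2021), the latter for beta parameters of at least one.

## 2. Setting

We write $x^+=\max\{x,0\}$ and $x\wedge z=\min\{x,z\}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between lines. Measures are uppercase and their densities lowercase.

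There are $K\ge2$ arms with means $\theta\in\Theta=I^K$. Either $I=\mathbb R$ and the rewards of arm $i$ are $\mathcal N(\theta_i,\sigma^2)$, or $I=(0,1)$ and they are $\mathrm{Ber}(\theta_i)$. Let $d(x,z)$ be the KL divergence between the reward laws with means $x$ and $z$. Put
$$
\theta_{\max}=\max_l\theta_l,\qquad \Delta_i=\theta_{\max}-\theta_i,\qquad \kappa_i(\theta)=\frac{\Delta_i}{d(\theta_i,\theta_{\max})},
$$
with $\kappa_i=0$ when $\Delta_i=0$. The vector $\theta^{\uparrow i}$ is $\theta$ with its $i$-th entry replaced by $\theta_{\max}$.

Let $T_i$ be the number of pulls of arm $i$ in $n$ rounds. For a policy $\pi$ and a finite measure $P$ on $\Theta$, define
$$
r_n(\pi,P)=\int\mathbb E_\theta\Big[\sum_i\Delta_iT_i\Big]\,\mathrm dP(\theta),\qquad R_n(P)=\min_\pi r_n(\pi,P).
$$
Backward induction gives a minimizer, which we call *optimal for $P$*. The map $R_n$ is concave and positively homogeneous. Hence
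$$
\Gamma_n(P_1,P_2)=R_n(P_1+P_2)-R_n(P_1)-R_n(P_2)\ge0 .
$$

In the meta-learning problem, $P_*\sim Q$ is drawn once. The instances $\theta_{1,*},\dots,\theta_{m,*}$ are i.i.d. from $P_*$, and the agent plays each in turn for $n$ rounds. Let $R(m,n)$ be the smallest expected total regret of an agent that knows only $Q$. An oracle that knows $P_*$ has regret $m\,\mathbb E[R_n(P_*)]$. The best agent that treats the tasks separately has regret $mR_n(\bar P)=mR(1,n)$, where $\bar P=\mathbb E[P_*]$.

Some regularity is needed, since a prior that rules out $\theta^{\uparrow i}$ can make the divergence above infinite. Fix a *reference prior* $\gamma$, whose density we also write as $\gamma$. In the Gaussian case, $\gamma=\mathcal N(0,\sigma_\gamma^2I_K)$ for some $\sigma_\gamma$, and $\chi(\theta)=\|\theta\|^2$. In the Bernoulli case, $\gamma$ is uniform and $\chi(\theta)=-\sum_i\log(\theta_i(1-\theta_i))$.

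A *coin* for $f:\Theta\to[0,1]$ is a procedure that makes an almost surely finite number of pulls and outputs a bit with mean $f(\theta)$, for every $\theta$. We write $\xi(\theta)$ for the expected regret of its pulls.

**Definition 1.** A finite measure $P$ is *regular* if $p$ is locally Lipschitz, $p\ge ce^{-C\chi}$, and for some $B<\infty$ the function $p/(B\gamma)$ has a coin with $\int\xi\,\mathrm d\gamma<\infty$. A meta-prior $Q$ is *regular* if almost all its priors are regular for one $\gamma$, with coins that depend measurably on the prior, and if $B$, $B\int\xi\,\mathrm d\gamma$, and the Lipschitz constant of $p$ on each compact set are $Q$-integrable.

Coins appear only in the analysis. The next lemma, proved in Appendix B, shows that ordinary smoothness provides them.

**Lemma 2.**

(a) *In the Gaussian case, $G*\mathcal N(0,\sigma_0^2I_K)$ is regular for any law $G$ with $\int e^{a\|\mu\|^2}\mathrm dG(\mu)<\infty$, provided that $\sigma_0,a>0$ and $\sigma_\gamma^2\ge\sigma_0^2+1/(2a)$. Any meta-prior over $G$ under which this integral has a finite mean is regular.*

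(b) *In the Bernoulli case, a product of beta laws with parameters at least $1$ is regular.*

(c) *If $P$ is regular, so is $wP$ whenever $\inf w>0$ and $w$ has bounded derivatives of orders $0$ to $3$ on the closure of $\Theta$.*

(d) *Sums and positive multiples of regular measures are regular. If $Q$ is regular, then $\mathbb E[P_*\mid\mathcal F]$ is almost surely regular for any $\sigma$-algebra $\mathcal F$.*

In particular, every positive $C^3$ density on $[0,1]^K$ is regular. So is every categorical meta-prior over regular priors.

## 3. Using and Learning a Prior

We first describe a policy for a known prior, which also organizes our proofs. We then describe an agent that learns the prior.

### 3.1 Algorithm for a Known Prior

We use the scales
$$
\ell=\log n,\qquad N=\lceil(\log\ell)^4\rceil,\qquad H=N^3,\qquad M=\lceil\ell^6\rceil .
$$
A quantity is *negligible* if it is $O(\ell^{-k})$ for every $k$. Every power of $N$ is $o(\ell^c)$, and $e^{-c\sqrt N}$ is negligible.

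Fix $\delta>0$. Let $\mathcal S_\delta$ be the compact set of $x\in\Theta$ such that $\chi(x)\le1/\delta$ and the largest entry of $x$ exceeds all others by at least $\delta$. Constants may depend on $\delta$.

The policy ends with tests of a classical kind. For $x<\lambda$ in $I$, let
$$
g(b;x,\lambda)=\inf_T\big\{(\lambda-x)\,\mathbb E_x[T]+e^b\,\mathbb P_\lambda(T<\infty)\big\}.\tag{1}
$$
The infimum is over randomized stopping rules $T\in\{0,1,\dots,\infty\}$ for the rewards of one arm, and the subscripts give the mean of that arm. The first term is the cost of pulling a bad arm. The second is the cost of abandoning a good one.

> **Algorithm 1.** Inputs: prior $P$, horizon $n$, and $\delta$.
>
> *Opening*
> 1. Pull each arm $N$ times. If the vector of sample means is outside $\mathcal S_\delta$, go to step 4.
> 2. Let $j$ be the leading arm. Pull it until it has $M$ rewards, and let $y_j$ be their mean.
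> 3. Pull each arm $i\ne j$ until its count $k$ and sample mean $\bar Y$ satisfy $k\,d(\bar Y,y_j)\ge\ell-N$, or until $k=M$.
>
> *Ending*
>
> 4. If the data are not typical, play the remaining rounds optimally for the posterior of $\gamma$.
> 5. Otherwise, pull each arm $i\ne j$ at most $H$ more times, following the near-optimal rule for $g(b_i+u_i;y_i,y_j)$ from Lemma 11(c). If all rules stop before $H$ pulls, commit to arm $j$. If not, run UCB from scratch.

The opening does not depend on $P$. Let $\mathcal D$ be its data, $\tau_i$ its number of pulls of arm $i$, $y$ its final vector of sample means, and $n_{\mathcal D}=n-\sum_i\tau_i$. The data are *typical* if step 2 was reached, $y\in\mathcal S_{\delta/2}$ with leader $j$, and
$$
\ell-N\le\tau_i\,d(y_i,y_j)\le\ell-N/2\qquad\text{for all }i\ne j .
$$
Let $\nu_i$ be the probability measure on $I$ with density proportional to the likelihood $e^{-\tau_id(y_i,z)}$. The two numbers in step 5 are
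$$
b_i=\log\Big(n\int(z-y_j)^+\,\mathrm d\nu_i(z)\Big),\qquad u_i=\log\frac{p(y^{\uparrow i})}{p(y)} .
$$
Only the $K-1$ shifts $u_i$ depend on the prior.

### 3.2 Agent for an Unknown Prior

The agent has an integer parameter $k$. It starts every task by pulling each arm $k$ times. Let $\mathcal F_{s,k}$ be generated by these initial rewards in tasks $1$ to $s-1$. In task $s$, the agent runs the policy that is optimal for $\mathbb E[P_*\mid\mathcal F_{s,k}]$. When that policy asks for an arm, the agent first supplies the initial rewards of the current task, and pulls only after they are used up. The proof of Theorem 3 shows that this agent approaches $R(m,n)$ as $n\to\infty$ and then $k\to\infty$.

## 4. Analysis

Section 4.1 contains the main theorems and Section 4.2 interprets them. The lemmas behind them are in Section 4.3. Section 4.4 treats Thompson sampling.

### 4.1 Exact Limits

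Let $Q_s(\cdot\mid\theta)$ be the law of $P_*$ given $\theta_{1,*},\dots,\theta_{s-1,*}$ and given $\theta_{s,*}=\theta$. That is,
$$
Q_s(\mathrm dP\mid\theta)\propto p(\theta)\prod_{l<s}p(\theta_{l,*})\,Q(\mathrm dP).
$$

**Theorem 3 (Value of meta-learning).** *Let $Q$ be regular. For every $m\ge1$,*
$$
\lim_{n\to\infty}\Big(R(m,n)-m\,\mathbb E[R_n(P_*)]\Big)=\sum_{s=1}^mv_s<\infty,
$$
*where*
$$
v_s=\mathbb E\Big[\sum_{i=1}^K\kappa_i(\theta_{s,*})\,\mathrm{KL}\big(Q_s(\cdot\mid\theta_{s,*})\,\big\|\,Q_s(\cdot\mid\theta_{s,*}^{\uparrow i})\big)\Big].
$$
*Consequently, the benefit $mR_n(\bar P)-R(m,n)$ tends to $\sum_{s=1}^m(v_1-v_s)$.*

We derive this from a statement about one task. Say that $P'$ *covers* $P$ if $P'-tP$ is regular for some $t>0$. The reference prior covers every regular $P$. To see this, take $t=1/(2B)$ and note that a coin for $f$ gives one for $1-f/2$.

**Theorem 4 (Cost of a wrong prior).** *Let $P$ be a regular prior, let the prior $P'$ cover it, and let $\pi_n'$ be optimal for $P'$ at horizon $n$. Then*
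$$
\lim_{n\to\infty}\big(r_n(\pi_n',P)-R_n(P)\big)=D(P\,\|\,P'):=\int\sum_{i=1}^K\kappa_i\,(\rho_i-1-\log\rho_i)\,\mathrm dP<\infty,
$$
*where*
$$
\rho_i(\theta)=\frac{p(\theta^{\uparrow i})/p(\theta)}{p'(\theta^{\uparrow i})/p'(\theta)} .
$$

*Proof of Theorem 4.* Define
$$
\Phi_p(\theta)=\sum_i\kappa_i(\theta)\,p(\theta)\log\frac{p(\theta^{\uparrow i})}{p(\theta)}.\tag{2}
$$
For each $\theta$, this is concave and positively homogeneous in $p$.

The measures $P'\pm tP$ are regular for all small $t>0$, by Lemma 2(d). Running $\pi_n'$ under them gives $R_n(P'\pm tP)\le R_n(P')\pm t\,r_n(\pi_n',P)$. Rearranged, this reads
$$
\frac{\Gamma_n(P',tP)}t\le r_n(\pi_n',P)-R_n(P)\le\frac{\Gamma_n(P'-tP,tP)}t .
$$
By Lemma 9, the two outer terms converge as $n\to\infty$ to the finite integrals of the nonnegative functions
$$
\frac{\Phi_{p'+tp}-\Phi_{p'}}t-\Phi_p\qquad\text{and}\qquad\frac{\Phi_{p'}-\Phi_{p'-tp}}t-\Phi_p .
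$$
By concavity, the first function increases and the second decreases as $t\downarrow0$. Their common limit is
$$
\frac{\mathrm d}{\mathrm dt}\Phi_{p'+tp}\Big|_{t=0}-\Phi_p=p\sum_i\kappa_i(\rho_i-1-\log\rho_i).\tag{3}
$$
The claim follows by dominated convergence. $\square$

*Proof of Theorem 3.* Let $\pi_n^\gamma$ be optimal for $\gamma$, and put $J_n(P)=r_n(\pi_n^\gamma,P)-R_n(P)$. For regular $P$, Theorem 4 gives $J_n(P)\to D(P\|\gamma)$. Lemma 8(b) gives $0\le J_n(P)\le B\int\xi\,\mathrm d\gamma$.

Let $P_{\mathcal F}=\mathbb E[P_*\mid\mathcal F]$. Since $R_n$ is concave, $J_n(P_{\mathcal F})\le\mathbb E[J_n(P_*)\mid\mathcal F]$. Since $r_n$ is linear in the prior, dominated convergence yields
$$
\mathbb E[R_n(P_{\mathcal F})-R_n(P_*)]=\mathbb E[J_n(P_*)-J_n(P_{\mathcal F})]\to\mathbb E[D(P_*\|\gamma)]-\mathbb E[D(P_{\mathcal F}\|\gamma)],\tag{4}
$$
and both expectations on the right are finite.

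Now take $\mathcal F=\mathcal F_s$, generated by the first $s-1$ instances. By (3), the integrand of $D(P\|\gamma)$ is a linear function of $p$ minus $\Phi_p$. The linear part cancels in (4). Also $Q_s(\cdot\mid\theta)$ has density $p_*(\theta)/p_{\mathcal F}(\theta)$ with respect to the law of $P_*$ given $\mathcal F$. Therefore
$$
\Phi_{p_{\mathcal F}}(\theta)-\mathbb E[\Phi_{p_*}(\theta)\mid\mathcal F]=p_{\mathcal F}(\theta)\sum_i\kappa_i(\theta)\,\mathrm{KL}\big(Q_s(\cdot\mid\theta)\,\|\,Q_s(\cdot\mid\theta^{\uparrow i})\big).
$$
So the limit in (4) equals $v_s$.

*Lower bound.* Reveal the first $s-1$ instances before task $s$. Given these and all earlier rewards, $\theta_{s,*}\sim P_{\mathcal F_s}$. Every agent therefore has regret at least $\mathbb E[R_n(P_{\mathcal F_s})]$ in task $s$. Sum (4) over $s$.

*Upper bound.* Use the agent of Section 3.2, and let $T_i$ be the counts of the policy that it runs in task $s$. Its regret in that task is at most
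$$
\mathbb E[R_n(P_{\mathcal F_{s,k}})]+k\,\mathbb E\Big[\sum_i\Delta_i\mathbb 1\{T_i<k\}\Big].
$$
The last term vanishes as $n\to\infty$, by Lemma 6(b) and dominated convergence. By (4), the excess over the oracle is asymptotically at most
$$
v_s+\mathbb E[D(P_{\mathcal F_s}\|\gamma)]-\mathbb E[D(P_{\mathcal F_{s,k}}\|\gamma)].
$$
Infinitely many rewards of each arm determine an instance and carry no further information about $P_*$. Martingale convergence thus gives $p_{\mathcal F_{s,k}}(\theta)\to p_{\mathcal F_s}(\theta)$ almost surely as $k\to\infty$, for each $\theta$. The integrand of $D$ is nonnegative, so by Fatou's lemma the limit superior of the last display is at most $v_s$. $\square$

**Theorem 5.** *For a regular prior $P$, the regret of Algorithm 1 is at most $R_n(P)+\varepsilon(\delta)+o(1)$, where $\varepsilon(\delta)=B\int_{\Theta\setminus\mathcal S_\delta}\xi\,\mathrm d\gamma\to0$ as $\delta\to0$.*

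*Proof.* By Lemma 6(c), only the ending can add regret. On typical data it adds $o(1)$, by Lemma 7. On other data, apply Lemma 8(b) with $L$ the likelihood of $\mathcal D$, and integrate over $\mathcal D$. The added regret is at most $B\int\xi(\theta)\,\mathbb P_\theta(\mathcal D\text{ is not typical})\,\mathrm d\gamma$, which tends to $\varepsilon(\delta)$ by Lemma 6(a). $\square$

### 4.2 Discussion

The formulas have a direct reading. An agent abandons arm $i$ once it has enough evidence against $\theta^{\uparrow i}$, and each unit of log-likelihood costs $\kappa_i$ in regret. Knowing $P_*$ supplies some of this evidence for free. On average, it supplies the KL divergence in Theorem 3.

A wrong prior makes the agent stop $u=\log\rho_i$ units too early. This saves $\kappa_iu$ in exploration and adds $\kappa_i(e^u-1)$ in mistakes. The difference is the integrand of $D$.

The divergence $D(P\|P')$ is zero exactly when $p/p'$ is a function of $\theta_{\max}$ alone. So smooth information about the height of the best mean has no value in the limit.

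The case $m=1$ also prices side information $Z$, such as a covariate or logged data, whenever the laws of $\theta$ given $Z$ form a regular meta-prior. Since the posterior is a sufficient statistic, the divergence in $v_1$ is then the one between the laws of $Z$ under $\theta$ and under $\theta^{\uparrow i}$.

### 4.3 Key Lemmas

The proofs are in Appendix A. We give each arm $i$ a *tape* of rewards $Y_{i,1},Y_{i,2},\dots$, whose $k$-th entry is revealed by the $k$-th pull. Different policies can then be run on the same tapes. Let $P_{\mathcal D}$ be the posterior of $P$ after the opening.

The first lemma says that the opening is free, because every good policy would collect its data anyway.

**Lemma 6.** *Let $P$ be a regular prior.*

(a) *For almost every $\theta$, $\mathbb P_\theta(\mathcal D\text{ is typical})\to\mathbb 1\{\theta\in\mathcal S_\delta\}$.*

(b) *If $r_n(\pi,P)=O(\ell^2)$, then outside an event of negligible probability, $\pi$ pulls every arm $i$ at least $\tau_i$ times in its first $\lfloor n/2\rfloor$ rounds.*

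(c) *$R_n(P)=\mathbb E[\sum_i\Delta_i\tau_i]+\mathbb E[R_{n_{\mathcal D}}(P_{\mathcal D})]+o(1)$.*

The second says that after a typical opening, the bandit splits into $K-1$ separate tests, even when the prior correlates the arms.

**Lemma 7.** *For a regular prior $P$, uniformly over typical data,*
$$
R_{n_{\mathcal D}}(P_{\mathcal D})=\sum_{i\ne j}g(b_i+u_i;y_i,y_j)+o(1),
$$
*and step 5 of Algorithm 1 attains this value up to $o(1)$.*

The remaining data include near ties, which generate the $\log^2n$ term of the regret. We never solve the bandit there. The third lemma shows that the prior has little value on any rare event, however large the regret on that event is.

**Lemma 8.** *Let $L\ge0$ be a bounded measurable function on $\Theta$, and let $n$ be any horizon.*

(a) *If $P_1$ and $P_2$ are regular, then $\Gamma_n(LP_1,LP_2)\le\int L\,(B_1\xi_1+B_2\xi_2)\,\mathrm d\gamma$.*

(b) *If $P$ is regular and $\pi$ is optimal for $L\gamma$, then $r_n(\pi,LP)-R_n(LP)\le B\int L\xi\,\mathrm d\gamma$.*

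Together, they identify the nonlinear part of $R_n$ with the function in (2).

**Lemma 9.** *If $P_1$ and $P_2$ are regular, then*
$$
\lim_{n\to\infty}\Gamma_n(P_1,P_2)=\int(\Phi_{p_1+p_2}-\Phi_{p_1}-\Phi_{p_2})\,\mathrm d\theta<\infty .
$$

### 4.4 Thompson Sampling

Kveton et al. (2021) treat TS with the true prior, called OracleTS, as the best attainable baseline. Over long horizons, its inefficiency outweighs all that the prior provides.

**Theorem 10.** *Let $Q$ be regular. There is $c>0$ such that, for all large $n$ and all $m$, both OracleTS and MetaTS have expected regret at least $m\,(R_n(\bar P)+c\log\log n)$.*

The proof is in Appendix C. TS explores an arm until its *probability* of being optimal is about $1/n$. It should stop when the *expected gain* from the arm is about $1/n$, and this gain is smaller than the probability by a factor of order $\log n$.

## 5. Examples

We evaluate Theorem 3 in two problems of Kveton et al. (2021).

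In their Gaussian model, $P_*=\mathcal N(\mu_*,\sigma_0^2I_K)$ and $\mu_*\sim\mathcal N(0,\sigma_q^2I_K)$. Given $s$ instances, each entry of $\mu_*$ has variance $V_s=(\sigma_q^{-2}+s\sigma_0^{-2})^{-1}$. Raising arm $i$ in the last instance moves the posterior mean by $V_s\Delta_i/\sigma_0^2$, so the divergence is $V_s\Delta_i^2/(2\sigma_0^4)$. Since $\kappa_i=2\sigma^2/\Delta_i$,
$$
\lim_{n\to\infty}\Big(R(m,n)-m\,\mathbb E[R_n(P_*)]\Big)=\frac{\sigma^2}{\sigma_0^2}\,Ka_K\sqrt{\sigma_q^2+\sigma_0^2}\;\sum_{s=1}^m\frac1{s+\sigma_0^2/\sigma_q^2},
$$
where $a_K$ is the expected maximum of $K$ standard normal variables.

This conjugate case offers a check. Knowing $\mu_*$ amounts to $\sigma^2(\sigma_0^{-2}-(\sigma_q^2+\sigma_0^2)^{-1})$ free pulls of each arm, and $v_1$ is exactly the regret of those pulls. In their experiment, this is about $96$ pulls of each of two arms. Their horizon $n=200$ is therefore far too short for the limit to apply.

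In their Bernoulli problem, $K=2$ and $P_*$ is either $\mathrm{Beta}(6,2)\otimes\mathrm{Beta}(2,6)$ or its mirror image. For the suboptimal arm, $\theta^{\uparrow i}$ lies on the diagonal, where the two densities agree. Let $Q^{(s)}$ be the law of $P_*$ given $s$ instances. Then
$$
v_s=\mathbb E\big[(\kappa_1+\kappa_2)(\theta_{s,*})\;\mathrm{KL}(Q^{(s)}\,\|\,Q^{(s-1)})\big].
$$
Each task pays its Lai–Robbins constant for every unit of information that it reveals about the prior.

## 6. Related Work

Our model is that of Kveton et al. (2021), who bound the cost of learning a Gaussian prior by $\tilde O(Kn^2\sqrt m)$, apart from forced exploration. Basu et al. (2021) reduce the corresponding term to $\tilde O(\sqrt{mn})$. Peleg et al. (2022), building on Bastani et al. (2022), obtain the same order relative to the same algorithm run with the true prior. Hong et al. (2022) extend the model and note the absence of matching lower bounds. Liu and Li (2016) and Simchowitz et al. (2021) give worst-case bounds on the sensitivity of TS to its prior. These works hold at finite horizons, and several cover structured bandits. Our results are asymptotic, but they are equalities and their benchmark is the Bayes-optimal policy.

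Lai (1987) found the leading term of $R_n(P)$. Atsidakou et al. (2023) proved finite-time logarithmic upper bounds. Their Gaussian bound contains the term $-\sigma^2\Delta_i/\sigma_0^2$, which anticipates the form of our conjugate example, and they observe that first-order asymptotics hide the benefit of the prior. Sellke and Valiant (2026) compare TS with the best policy up to a factor of two in the number of mistakes. We know of no earlier result that identifies the dependence of $R_n(P)$ on $P$, beyond its linear part, up to $o(1)$. The closest analogue is in universal coding, where the expansion of Clarke and Barron (1990) makes the limiting cost of a wrong prior its KL divergence.

Several of our tools are classical. Lemma 6(b) is a Bayesian form of the change of measure of Lai and Robbins (1985), and the boundary in step 3 goes back to Schwarz (1962). Lorden (1977) solved problem (1) and obtained tests with vanishing additive error for finitely many hypotheses. Pollak (1978) and Fellouris and Tartakovsky (2012) analyze mixture tests to higher order, and the logarithm of the mixing weight appears in the latter's expansions. Lemma 11 is renewal theory in this tradition, which we prove in the uniform form that we need. Morris and Strack (2019) relate the cost of sequential sampling to KL divergences. Our coins are Bernoulli factories (Keane & O'Brien, 1994), and their constructions follow Nacu and Peres (2005), Holtz et al. (2011), and Mendo (2019).

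## 7. Conclusions

We determined the long-horizon price and benefit of meta-learning in Gaussian and Bernoulli bandits, together with the cost of a wrong prior. In this limit, a smooth prior matters only through the odds between an instance and its $K-1$ most confusing alternatives.

The results have limits. We fix $K$ and $m$ while $n$ grows, and we give no rate of convergence. Since the errors in our proofs are governed by $\log n$, we expect convergence to be slow. Theorem 4 requires the wrong prior to cover the true one. Our policies also use dynamic programming, so they are not efficient. Natural next steps are an efficient policy with the guarantee of Theorem 5 and a version of Theorem 3 for linear bandits.

## References

Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C., and Sanghavi, S. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

Bastani, H., Simchi-Levi, D., and Zhu, R. Meta dynamic pricing: Transfer learning across experiments. *Management Science*, 2022.

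Basu, S., Kveton, B., Zaheer, M., and Szepesvári, C. No regrets for learning the prior in bandits. *NeurIPS*, 2021.

Clarke, B. and Barron, A. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 1990.

Fellouris, G. and Tartakovsky, A. Nearly minimax one-sided mixture-based sequential tests. *Sequential Analysis*, 2012.

Holtz, O., Nazarov, F., and Peres, Y. New coins from old, smoothly. *Constructive Approximation*, 2011.

Hong, J., Kveton, B., Zaheer, M., and Ghavamzadeh, M. Hierarchical Bayesian bandits. *AISTATS*, 2022.

Keane, M. and O'Brien, G. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

Kveton, B., Konobeev, M., Zaheer, M., Hsu, C., Mladenov, M., Boutilier, C., and Szepesvári, C. Meta-Thompson sampling. *ICML*, 2021.

Lai, T. L. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.

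Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Liu, C.-Y. and Li, L. On the prior sensitivity of Thompson sampling. *ALT*, 2016.

Lorden, G. On excess over the boundary. *Annals of Mathematical Statistics*, 1970.

Lorden, G. Nearly-optimal sequential tests for finitely many parameter values. *Annals of Statistics*, 1977.

Mendo, L. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications*, 2019.

Morris, S. and Strack, P. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.

Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

Peleg, A., Pearl, N., and Meir, R. Metalearning linear bandits by prior update. *AISTATS*, 2022.

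Pollak, M. Optimality and almost optimality of mixture stopping rules. *Annals of Statistics*, 1978.

Schwarz, G. Asymptotic shapes of Bayes sequential testing regions. *Annals of Mathematical Statistics*, 1962.

Sellke, M. and Valiant, G. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

Simchowitz, M., Tosh, C., Krishnamurthy, A., Hsu, D., Lykouris, T., Dudík, M., and Schapire, R. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.

## Appendix A. Proofs of the Key Lemmas

Throughout, $n$ is large, and $x\asymp z$ means $cz\le x\le Cz$. Both reward families are sub-Gaussian. The likelihood of $k$ rewards with sample mean $x$ is proportional to $e^{-kd(x,z)}$. The function $d$ is smooth on $I^2$ and convex in $z$. It is at least $c(x-z)^2$ everywhere, and at most $C(x-z)^2$ on compact sets.

UCB pulls arm $i$ at most $C(1+\ell/\Delta_i^2)$ times in expectation (Lattimore & Szepesvári, 2020, proof of Theorem 7.1). Its regret in instance $\theta$ is thus at most
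$$
\mathrm{ucb}(\theta)=C\sum_i\min\{n\Delta_i,\ \Delta_i+\ell/\Delta_i\}.
$$
Under $\gamma$, each difference $\theta_i-\theta_l$ has a bounded density. Since $P\le B\gamma$, integration gives $R_n(P)=O(\ell^2)$ for every regular $P$.

### A.1 Proof of Lemma 6

Let $\bar Y_{i,k}$ be the mean of the first $k$ entries of tape $i$. Let $\Omega$ be the event that $\chi(\theta)\le\sqrt N$ and that, for every arm $i$,
$$
|\bar Y_{i,k}-\theta_i|\le N^{1/4}/\sqrt k\quad(k\le n),\qquad|Y_{i,k}-\theta_i|\le N^{1/4}\quad(k\le2M).
$$
The variable $\chi(\theta)$ has exponential tails under $\gamma$. A maximal inequality on dyadic blocks of $k$ and a union bound give $\mathbb P(\Omega^c)\le CMe^{-c\sqrt N}$, which is negligible.

**(a)** Suppose that $\Omega$ holds and step 2 is reached. Then $\theta$, and every vector of sample means with counts between $N$ and $n$, is entrywise within $2N^{-1/4}$ of the vector in step 1. All these vectors lie in $\mathcal S_{\delta/2}$ and have leader $j$. Hence $d(\bar Y_{i,k},y_j)\asymp1$, and the threshold in step 3 is crossed at a count $k\asymp\ell$.

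One reward moves the sample mean by $O(N^{1/4}/k)$ and the statistic in step 3 by $O(N^{1/4})$. The overshoot is therefore below $N/2$, and $\mathcal D$ is typical. For fixed $\theta$, we have $\mathbb P_\theta(\Omega)\to1$, and the boundary of $\mathcal S_\delta$ is a null set. This proves (a).

**(b)** In this part, $T_i$ counts pulls in the first $n'=\lfloor n/2\rfloor$ rounds. On $\Omega$, the event $T_i<\tau_i$ can occur in three ways:

1. Step 2 is reached, $i=j$, and $T_j<M$.
2. $T_i<N$.
3. Step 2 is reached, $i\ne j$, and $N\le T_i<\tau_i$.

In case 1, the regret is at least $(n'-M)\delta/2$. So this case has probability $O(\ell^2/n)$.

For the other two cases, let $\lambda=\max_{l\ne i}\theta_l$. Condition on $\theta_{-i}$, the other tapes, and the randomness of the policy. Then $T_i$ is a stopping time of tape $i$. Given also the first $T_i$ entries of that tape, with mean $\bar Y$, the conditional mean of $(\theta_i-\lambda)^+$ is
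$$
W=\frac{\int(z-\lambda)^+\,p(z,\theta_{-i})\,e^{-T_id(\bar Y,z)}\,\mathrm dz}{\int p(z,\theta_{-i})\,e^{-T_id(\bar Y,z)}\,\mathrm dz},
$$
where the exponential is $1$ if $T_i=0$. The regret is at least $(n'-T_i)(\theta_i-\lambda)^+$. By Markov's inequality,
$$
\mathbb P\big(T_i<M,\ W\ge e^{N/2}/n\big)\le C\ell^2e^{-N/2},
$$
which is negligible. It remains to show that $W\ge e^{N/2}/n$ in cases 2 and 3.

The denominator is at most $C$, because $p\le B\gamma$. In the numerator, keep only $z\in[\lambda,\lambda+e^{-\sqrt N}/2]$. On $\Omega$, these points satisfy $\chi(z,\theta_{-i})\le C\sqrt N$, so $p(z,\theta_{-i})\ge e^{-C\sqrt N}$.

In case 2, $T_id(\bar Y,z)\le CN^{3/2}\le\ell-N$. In case 3, we have $T_id(\bar Y,y_j)<\ell-N$, $T_i=O(\ell)$, $\lambda=\theta_j$, and $|z-y_j|\le\ell^{-2}$. Hence $T_id(\bar Y,z)\le\ell-N+1$. In both cases, $W\ge e^{N-C\sqrt N}/n\ge e^{N/2}/n$.

**(c)** Playing the opening and then continuing optimally gives "$\le$". For the converse, let $\pi$ have regret $O(\ell^2)$ and counts $T_i$ after $n$ rounds. By (b) and the Cauchy–Schwarz inequality, $\mathbb E[\Delta_i(\tau_i-T_i)^+]\le CM\,\mathbb P(T_i<\tau_i)^{1/2}\to0$. Thus
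$$
r_n(\pi,P)=\mathbb E\Big[\sum_i\Delta_i\tau_i\Big]+\mathbb E\Big[\sum_i\Delta_i(T_i-\tau_i)^+\Big]+o(1).\tag{5}
$$
An agent that holds $\mathcal D$ can run $\pi$ on the stored rewards and pull only when they run out. It makes $(T_i-\tau_i)^+$ new pulls of arm $i$, and at least $n_{\mathcal D}$ in total. Hence
$$
\mathbb E\Big[\sum_i\Delta_i(T_i-\tau_i)^+\,\Big|\,\mathcal D\Big]\ge R_{n_{\mathcal D}}(P_{\mathcal D}).\tag{6}
$$
Take $\pi$ to be optimal for $P$. $\square$

### A.2 Proof of Lemma 7

All estimates are uniform over typical data. We have $\tau_i\asymp\ell$ for $i\ne j$, and $\tau_j=M$. Let $\nu=\bigotimes_l\nu_l$, so that $P_{\mathcal D}\propto p\,\nu$. The normalizing constant of $\nu_l$ is of order $\tau_l^{-1/2}$, and $\nu_l(|z-y_l|>x)\le Ce^{-c\tau_lx^2}$.

**Regions.** Let $U_j=[y_j-\ell^{-2},y_j+\ell^{-2}]$, and let $U_i=[y_i-N/\sqrt\ell,\,y_i+N/\sqrt\ell]$ for $i\ne j$. Then $\nu_j(U_j^c)\le e^{-c\ell^2}$ and $\nu_i(U_i^c)\le e^{-cN^2}$. With $A=N^2/\ell$, define the disjoint sets
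$$
U=\prod_lU_l,\qquad V_i=\{\theta:\ \theta_l\in U_l\text{ for }l\ne i,\ \ 0<\theta_i-\theta_j<A\}\quad(i\ne j).
$$
The density $p$ is bounded, positive, and locally Lipschitz. Therefore $u_i=O(1)$, and
$$
\frac{\mathrm dP_{\mathcal D}}{\mathrm d\nu}=1+O(N/\sqrt\ell)\text{ on }U,\qquad\frac{\mathrm dP_{\mathcal D}}{\mathrm d\nu}=e^{u_i+o(1)}\text{ on }V_i,\qquad\frac{\mathrm dP_{\mathcal D}}{\mathrm d\nu}\le C\text{ on }\Theta.\tag{7}
$$

**Weight of the alternatives.** The function $d(y_i,\cdot)$ is convex, and its slope near $y_j$ is of order one. So
$$
e^{b_i}\asymp n\,\ell^{-3/2}e^{-\tau_id(y_i,y_j)},\qquad N/3\le b_i\le N.\tag{8}
$$
Moreover, for every $\lambda\in U_j$,
$$
n\int_{z\ge\lambda+A}(z-\lambda)\,\mathrm d\nu_i\le e^{-cN^2},\qquad n\int_\lambda^{\lambda+A}(z-\lambda)\,\mathrm d\nu_i=e^{b_i+o(1)}.\tag{9}
$$
The first bound holds because the density of $\nu_i$ decays at rate at least $c\ell$ beyond $\lambda$. It implies the second for $\lambda=y_j$. Shifting $\lambda$ within $U_j$ changes the density at $\lambda+h$, for $0\le h\le A$, only by a factor $e^{O(1/\ell)}$.

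**Nearby means.** Let $z$ and $z'$ lie in a compact subset of $I$, with $|z-z'|\le\ell^{-1/3}$. Let the event $E$ depend on $H$ rewards of one arm and on independent randomness. Then
$$
\mathbb P_z(E)\le(1+\ell^{-1/4})\,\mathbb P_{z'}(E)+e^{-H}.\tag{10}
$$
Indeed, with probability at least $1-e^{-H}$, all these rewards are at most $H$ in absolute value, and then the likelihood ratio is $e^{O(H^2\ell^{-1/3})}$. In particular, $\mathbb E_z[T\wedge H]=\mathbb E_{z'}[T\wedge H]+o(1)$ uniformly over stopping rules.

**Lower bound.** Take any continuation policy, and let $T_i$ be its number of new pulls of arm $i$. Its regret is at least
$$
\sum_{i\ne j}\Big[\mathbb 1_U\,\Delta_i\,(T_i\wedge H)+\mathbb 1_{V_i}\,(\theta_i-\theta_j)(n_{\mathcal D}-H)\,\mathbb 1\{T_i<H\}\Big].
$$
Fix $i$ and $\theta_{-i}\in\prod_{l\ne i}U_l$. Then $T_i$ is a randomized stopping rule for arm $i$, and the rule does not depend on $\theta_i$. Integrate the $i$-th term over $\theta_i$, using (7), (9), and (10). Since $e^{b_i-H}\to0$, the result is at least
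$$
(y_j-y_i)\,\mathbb E_{y_i}[T_i\wedge H]+e^{b_i+u_i-o(1)}\,\mathbb P_{y_j}(T_i<H)-o(1).
$$
By Lemma 11(a) and (c), this is at least $g(b_i+u_i;y_i,y_j)-o(1)$. The admissible $\theta_{-i}$ have $\nu$-probability $1-O(e^{-cN^2})$, and this value of $g$ is $O(N)$. Integrating over $\theta_{-i}$ and summing over $i$ gives the lower bound.

**Upper bound.** Let $T_i$ be the rules in step 5. Since $\Delta_j\le\sum_{i\ne j}(\theta_i-\theta_j)^+$, the regret of that step is at most the $P_{\mathcal D}$-mean of
$$
\sum_{i\ne j}\Big[\Delta_i\,\mathbb E_{\theta_i}[T_i\wedge H]+n(\theta_i-\theta_j)^+\,\mathbb P_{\theta_i}(T_i<H)+\mathrm{ucb}(\theta)\,\mathbb P_{\theta_i}(T_i\ge H)\Big].
$$

The first term has mean at most $(y_j-y_i)\mathbb E_{y_i}[T_i]+o(1)$. This follows from (10) on $U$, and from the Cauchy–Schwarz inequality off $U$.

On $V_i$, the second term contributes at most $e^{b_i+u_i}\mathbb P_{y_j}(T_i<\infty)+o(1)$. Here we use (7), (9), (10), and that this product is bounded by Lemma 11(a). Off $V_i$, there are three contributions:

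- The set $\theta_j\notin U_j$ gives at most $Cne^{-c\ell^2}$.
- The set where $\theta_j\in U_j$ and $\theta_i-\theta_j\ge A$ gives at most $Ce^{-cN^2}$, by (9).
- In the rest, $\theta_l\notin U_l$ for a third arm $l$. By independence under $\nu$, this gives at most $Ce^{b_i}e^{-cN^2}$.

All three vanish.

On $U$, the third term is at most $C\ell e^{-cH}$. Off $U$, suppose first that $\theta_l\le\theta_j-1/\ell$ for all $l\ne j$. Then $\mathrm{ucb}(\theta)\le C(\ell^2+\|\theta\|)$, while $\nu(U^c)$ is negligible. The remaining instances have $\nu$-probability at most $Ce^N/n$, by typicality, and $\mathrm{ucb}(\theta)\le C(\sqrt{n\ell}+\|\theta\|)$ always holds. So the third term has mean $o(1)$.

Each $T_i$ is within $o(1)$ of the infimum in (1), and the upper bound follows. $\square$

### A.3 Proof of Lemma 8

**(a)** Let $B=B_1+B_2$ and $P_0=B\gamma-P_1-P_2$. Choose $k\in\{1,2\}$ with probability $B_k/B$ and toss the coin of $P_k$. Set $Z=k$ if it outputs $1$, and $Z=0$ otherwise. Under the measure $BL\gamma$, the instance has measure $LP_k$ on the event $Z=k$.

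Now forget everything but $Z$, and run the policy that is optimal for $LP_Z$. Cutting the whole procedure off after $n$ rounds can only reduce its regret. Hence
$$
R_n(BL\gamma)\le\int L\,(B_1\xi_1+B_2\xi_2)\,\mathrm d\gamma+\sum_{k=0}^2R_n(LP_k).
$$
Combine this with $R_n(BL\gamma)\ge R_n(LP_0)+R_n(LP_1+LP_2)$.

**(b)** Let $P_0=B\gamma-P$. The same argument with one coin gives
$$
R_n(BL\gamma)\le B\int L\xi\,\mathrm d\gamma+R_n(LP)+R_n(LP_0).
$$
On the other hand, $R_n(BL\gamma)=r_n(\pi,LP)+r_n(\pi,LP_0)\ge r_n(\pi,LP)+R_n(LP_0)$. $\square$

### A.4 Proof of Lemma 9

Let $L_{\mathcal D}(\theta)$ be the density of the opening data, with respect to Lebesgue or counting measure. By homogeneity, Lemma 6(c) applies to $P_1$, $P_2$, and $P_1+P_2$. The cost of the opening is linear in the prior and cancels, so
$$
\Gamma_n(P_1,P_2)=\int\Gamma_{n_{\mathcal D}}(L_{\mathcal D}P_1,L_{\mathcal D}P_2)\,\mathrm d\mathcal D+o(1).
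$$

Put $\bar\xi=B_1\xi_1+B_2\xi_2$. By Lemma 8(a), the data that are not typical contribute between $0$ and $\int\bar\xi(\theta)\,\mathbb P_\theta(\mathcal D\text{ is not typical})\,\mathrm d\gamma$. By Lemma 6(a), this bound tends to $\int_{\Theta\setminus\mathcal S_\delta}\bar\xi\,\mathrm d\gamma$.

For typical data, write $g_i=g(\cdot\,;y_i,y_j)$. For each of the three measures $P$, Lemma 7 gives
$$
R_{n_{\mathcal D}}(L_{\mathcal D}P)=\Big(\int L_{\mathcal D}\,\mathrm dP\Big)\Big(\sum_{i\ne j}g_i(b_i)+\sum_{i\ne j}\big[g_i(b_i+u_i)-g_i(b_i)\big]+o(1)\Big).
$$
The first sum does not depend on $P$, so it cancels in $\Gamma$. The second sum is bounded, by Lemma 11(a). Under $\mathbb P_\theta$, we have $y\to\theta$ in probability, and $b_i\to\infty$ by (8). By Lemma 11(b), the second sum therefore tends in probability to $\Phi_p(\theta)/p(\theta)$, for almost every $\theta\in\mathcal S_\delta$. By bounded convergence, the contribution of typical data tends to
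$$
\int_{\mathcal S_\delta}(\Phi_{p_1+p_2}-\Phi_{p_1}-\Phi_{p_2})\,\mathrm d\theta .
$$

The integrand is nonnegative, and $\mathcal S_\delta$ increases to almost all of $\Theta$ as $\delta\downarrow0$. The claimed limit follows by monotone convergence. It is at most $\int\bar\xi\,\mathrm d\gamma$, by Lemma 8(a) with $L=1$. $\square$

## Appendix B. Technical Lemmas

**Lemma 11.** *Let $(x,\lambda)$ range over a compact subset of $\{x<\lambda\}\subset I^2$. Write $g(b)=g(b;x,\lambda)$ and $\kappa=(\lambda-x)/d(x,\lambda)$.*

(a) *The function $h(b)=g(b)-\kappa b$ is uniformly bounded on $[0,\infty)$, and $g$ is uniformly Lipschitz on $[1,\infty)$. For $b\ge0$, every rule within $1$ of the infimum in (1) has $e^b\,\mathbb P_\lambda(T<\infty)\le C$.*

(b) *For almost every $(x,\lambda)$, if $(x_n,\lambda_n)\to(x,\lambda)$, $b_n\to\infty$, and $u_n\to u$, then $g(b_n+u_n;x_n,\lambda_n)-g(b_n;x_n,\lambda_n)\to\kappa u$.*

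(c) *Let $N/4\le b\le2N$. Uniformly over rules,*
$$
(\lambda-x)\,\mathbb E_x[T\wedge H]+e^b\,\mathbb P_\lambda(T<H)\ge g(b)-o(1).
$$
*Some rule within $o(1)$ of the infimum in (1) has $\mathbb P_z(T\ge H)\le e^{-cH}$ whenever $|z-x|\le c$.*

*Proof.* Let $S_k$ be the log-likelihood ratio of $\lambda$ to $x$ after $k$ rewards. If $\mathbb E_x[T]<\infty$, Wald's identities give $\mathbb E_x[S_T]=-d(x,\lambda)\mathbb E_x[T]$ and $\mathbb P_\lambda(T<\infty)=\mathbb E_x[e^{S_T}]$. Hence
$$
h(b)=\inf_T\mathbb E_x[\psi(b+S_T)],\qquad\psi(z)=e^z-\kappa z\ge e^z/2-C .
$$

**(a)** The last inequality bounds $h$ from below. For $b\ge0$, stop when $b+S_k$ first becomes negative. For a random walk with increments $X$ of positive mean, the expected overshoot of any nonnegative level is at most $\mathbb E[X^2]/\mathbb E[X]$ (Lorden, 1970). So $h(b)\le C$. The bound on $e^b\mathbb P_\lambda(T<\infty)=\mathbb E_x[e^{b+S_T}]$ now follows from $\psi\ge e^z/2-C$.

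The function $g$ is nondecreasing and concave in $e^b$. So $g(b)-g(b-\epsilon)\le C\epsilon\,(g(b)-g(b-1))\le C\epsilon$ for $b\ge1\ge\epsilon$. Stopping at once also shows that $|h(b)|\le C(1+|b|)$ for $b<0$.

**(b)** We drop the index $n$. Let $k=\lfloor\sqrt b\rfloor$, and let $J$ be independent and uniform on $\{k+1,\dots,2k\}$. We first show that, for $b'=b+O(1)$,
$$
h(b')=\mathbb E_x[h(b'+S_J)]+o(1).\tag{11}
$$
Taking $J$ rewards and then continuing near-optimally gives "$\le$". Conversely, a near-optimal $T$ has $\mathbb P_x(S_T>-b'/2)\le Ce^{-b'/2}$, by (a). The walk reaches $-b'/2$ within $2k$ steps with probability at most $e^{-b'}$. So $\mathbb P_x(T<J)\le Ce^{-b'/2}$. On $\{T\ge J\}$, the conditional mean of $\psi(b'+S_T)$ is at least $h(b'+S_J)$. Since $\psi$ is bounded below and $h$ grows at most linearly, (11) follows.

The function $h$ is bounded on $[0,\infty)$, and $b'+S_J<0$ has exponentially small probability. So (11) gives $h(b+u)-h(b)\to0$ whenever the total variation distance between $S_J$ and $u+S_J$ vanishes. For Gaussian rewards, that distance is $O(k^{-1/2})$.

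For Bernoulli rewards, the steps of $S$ are $\alpha=\log(\lambda/x)$ and $\beta=\log((1-\lambda)/(1-x))$. Shifting the numbers of successes and failures in $J$ trials by fixed integers $(a_1,a_2)$ changes their joint law by $O(k^{-1/2})$ in total variation. So the claim holds for $u=a_1\alpha+a_2\beta$. For almost every limit $(x,\lambda)$, the ratio $\alpha/\beta$ is irrational and these shifts are dense. The Lipschitz bound in (a) extends the claim to every $u$.

**(c)** Let $T^\circ$ be the first $k$ with $S_k\le-2b$. Then $\mathbb E_x[T^\circ]=O(N)$ and $\mathbb P_\lambda(T^\circ<\infty)\le e^{-2b}$. For $z$ near $x$, the drift of $S$ is at most $-c$, so $\mathbb P_z(T^\circ\ge H)\le e^{-cH}$. For the second claim, take the minimum of $T^\circ$ and a near-optimal rule.

For the first, we may assume that the left side is at most $g(b)=O(N)$. Then $\mathbb P_x(T\ge H)=O(N/H)$. Modify $T$ on $\{T\ge H\}$ by starting a fresh copy of $T^\circ$ at time $H$. The cost of the new rule in (1) exceeds the left side by at most $O(N^2/H)+e^{-b}=o(1)$. $\square$

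*Proof of Lemma 2.* In (a) to (c), the lower bound on $p$ and the Lipschitz property are immediate, so we construct the coins. Tossing coins independently multiplies their functions and adds their costs.

**(a)** Let $\eta^2=\sigma_0^2/2$ and $v=\sigma_\gamma^2-\eta^2$. Let $\phi$ be the density of $G*\mathcal N(0,\eta^2I_K)$ relative to $\mathcal N(0,vI_K)$. Maximizing the ratio of two Gaussian densities gives
$$
\phi\le B:=(v/\eta^2)^{K/2}\int e^{a\|\mu\|^2}\,\mathrm dG(\mu).
$$
By Bayes' rule, $p(\theta)/\gamma(\theta)=\mathbb E[\phi(\mu)]$ for $\mu\sim\mathcal N\big(v\theta/\sigma_\gamma^2,\ (v\eta^2/\sigma_\gamma^2)I_K\big)$.

To generate this $\mu$, pull each arm $\lceil\sigma^2/\eta^2\rceil$ times, rescale the sample means, and add Gaussian noise. Output $1$ with probability $\phi(\mu)/B$. The number of pulls does not depend on $G$, and the Lipschitz constant of $p$ is bounded uniformly in $G$. This gives the claim about meta-priors.

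**(b)** Integer powers of $\theta_i$ and $1-\theta_i$ need a fixed number of pulls. By symmetry, it remains to treat $\theta_i^a$ for $0<a<1$. At step $k=1,2,\dots$, pull arm $i$. After a success, output $1$. After a failure, output $0$ with probability $a/k$, and otherwise continue. The expected number of pulls is
$$
\sum_{k\ge0}(1-\theta_i)^k\prod_{l=1}^k(1-a/l)=\theta_i^{a-1},
$$
which is integrable. The output is $1$ with probability $\theta_i\cdot\theta_i^{a-1}$.

**(c)** Rescale $w$ to take values in $[2\epsilon,1-2\epsilon]$. Let $X_k$ be the vector of sample means after $k$ pulls of each arm, and let $\mathrm{var}(z)$ be the reward variance at mean $z$. Define
$$
W_k=w(X_k)-\frac1{2k}\sum_i\mathrm{var}(X_{k,i})\,\partial_i^2w(X_k).
$$
Given $X_{2k}$, the law of $X_k$ does not depend on $\theta$. Its entries are independent, with means $X_{2k,i}$, variances $\mathrm{var}(X_{2k,i})/(2k)+O(k^{-2})$, and third absolute central moments $O(k^{-3/2})$. By Taylor's theorem, the statistic $E_k=W_{2k}-\mathbb E[W_k\mid X_{2k}]$ satisfies $|E_k|\le C_1k^{-3/2}$ for a constant $C_1$. Telescoping over $k\in\{k_0,2k_0,4k_0,\dots\}$ gives
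$$
w(\theta)=\mathbb E_\theta[W_{k_0}]+\sum_k\mathbb E_\theta[E_k].
$$
Let $q_k=C_1k^{-3/2}/\epsilon$. Take $k_0$ so large that $\sum_kq_k\le1$ and $W_{k_0}\in[\epsilon,1-\epsilon]$. Select at most one level, choosing $k$ with probability $q_k$. Output $1$ with probability $W_{k_0}+E_k/q_k$, or $W_{k_0}$ if no level is selected. This is a coin for $w$. Its expected number of pulls is bounded uniformly in $\theta$, since $\sum_kkq_k<\infty$.

**(d)** For a mixture, select a component with probability proportional to its weight times its $B$, and toss its coin. The quantities $B$ and $B\int\xi\,\mathrm d\gamma$ of the mixture are the weighted integrals of those of the components. The Lipschitz constants are bounded in the same way. The lower bound on $p$ is inherited from any set of components of positive weight that share their constants. For a conditional expectation, all these integrals are almost surely finite. $\square$

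## Appendix C. Proof of Theorem 10

Fix $\delta$ such that $\mathcal S_\delta$ has positive volume. Let $P$ and $P'$ be regular priors, and let $\pi$ be TS with prior $P'$. We first show that, for large $n$,
$$
r_n(\pi,P)\ge R_n(P)+c\log\ell.\tag{12}
$$
We may assume that $r_n(\pi,P)\le R_n(P)+\ell$. Then Lemma 6(b), (5), and (6) apply to $\pi$.

**Reduction.** On typical data and for $i\ne j$, let $S_k$ be the log-likelihood ratio of $y_j$ to $y_i$ for the $k$ entries of tape $i$ that follow the opening. Let $\zeta_i$ be the first $k$ with $S_k\le-b_i-\frac12\log\ell$, capped at $H$. The cap changes its mean under $\mathbb P_{y_i}$ by at most $Ce^{-cH}$. By Wald's identity, (7), and (10),
$$
\mathbb E[\Delta_i\zeta_i\mid\mathcal D]\ge\kappa_i(y)\big(b_i+\tfrac12\log\ell\big)-o(1).
$$
By Lemmas 7 and 11(a), $R_{n_{\mathcal D}}(P_{\mathcal D})\le\sum_{i\ne j}\kappa_i(y)\,b_i+C$. Typical data have probability bounded away from zero. In view of (5), (6), Lemma 6(c), and the Cauchy–Schwarz inequality, (12) follows once we show that
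$$
\mathbb P\big(\mathcal D\text{ is typical},\ i\ne j,\ T_i<\tau_i+\zeta_i\big)=o(H^{-2}).\tag{13}
$$

**Probability of a pull.** Outside a negligible event, $\Omega$ holds and each arm $l$ has at least $\tau_l$ pulls after $\lfloor n/2\rfloor$ rounds. Consider a later round in which arm $i$ has $\tau_i+k$ pulls, with $k<\zeta_i$. On $\Omega$, the normalized likelihood of each arm $l\ne i$ gives $U_l$ probability at least $1/2$.

The normalized likelihood of arm $i$ is proportional to $e^{\Lambda(z)}\mathrm d\nu_i(z)$, where $\Lambda(z)$ is the log-likelihood ratio of $z$ to $y_i$ for the $k$ new rewards. The function $\Lambda$ is concave, and $|\Lambda'|\le H^2$ on any fixed compact subset of $I$. So $\Lambda(z)\le H^2|z-y_i|$ and $\int e^\Lambda\,\mathrm d\nu_i\le C$.

On the interval $(y_j+\ell^{-2},\,y_j+\ell^{-1})$, we have $\Lambda\ge S_k-1$. By (8), this interval has $\nu_i$-probability of order $\ell e^{b_i}/n$. The density $p'$ is bounded above, and is bounded below on compact sets. Hence TS pulls arm $i$ in this round with probability at least
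$$
c\,\ell\,e^{b_i+S_k}/n\ \ge\ q:=c\sqrt\ell/n .
$$

**Counting rounds.** Condition on the tapes. Consider the rounds in which the count of arm $i$ lies in $[\tau_i,\tau_i+H)$ and its probability of being pulled is at least $q$. Arm $i$ is pulled at most $H$ times in these rounds, so their expected number is at most $H/q$. On the event in (13), outside a negligible event, at least $n/2$ rounds are of this kind. By Markov's inequality, this has probability $O(H/\sqrt\ell)=o(H^{-2})$. This proves (13) and (12).

**Averaging over priors.** The argument uses $P'$ only through an upper bound on $p'$ and a lower bound on one fixed compact set. In each task, OracleTS and MetaTS run TS with a prior $P'$ whose marginal law is $Q$. Given $(P_*,P')$, the instance has law $P_*$.

Choose a set of $Q$-probability at least $3/4$ on which the constants of the priors are uniformly bounded. With probability at least $1/2$, both priors lie in this set, and (12) holds with a common $c$ for all $n$ beyond a common threshold. Otherwise, the excess over $R_n(P_*)$ is still nonnegative. So the regret in each task is at least $\mathbb E[R_n(P_*)]+c\log\ell$. Finally, $R_n(\bar P)-\mathbb E[R_n(P_*)]$ is bounded, by Theorem 3. $\square$
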